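\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnd}{\R^n_{\downarrow}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
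\newcommand{\vzero}{\bm{0}}
\newcommand{\sparser}{\trianglerighteq}

\title{Approximating Proximity Operators of Arbitrary Sparsity Measures from Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the proximity operator of a sparsity measure that is known only through its values. The measure is signed permutation invariant and obeys the Robin Hood axiom; no convexity, continuity or algebraic form is assumed. Examples include $\ell_0$, effective sparsity, the Gini index and the ratio of $\ell_1$ to any symmetric norm. For every such function on $\R^n$ that is scale invariant and takes values in $[1,n]$ away from the origin, we solve the proximal problem globally, within a factor $1+\eps$, using $n^{\kappa}(\log n)^{O(1)}$ evaluations, where $\kappa(\kappa+3)=2/\eps$. The evaluation points do not depend on the function. The exponent is optimal up to an absolute constant for every $\eps>0$, even among adaptive randomized algorithms, and the optimal exponent is asymptotic to $1/(2\eps)$ as $\eps\to\infty$. Without the Robin Hood axiom, every constant factor requires exponentially many evaluations. The proof reduces the problem to covering a ball by permutahedra, which we construct from Poisson lines.
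\end{abstract}

\noindent\textbf{Keywords:} sparsity measures, proximity operator, majorization, approximation scheme, random convex chains

\noindent\textbf{MSC Classification:} 90C26, 90C56, 90C60, 60D05, 65K05

\section{Introduction}

This paper asks how much structure a sparsity-promoting function needs for its proximity operator to be computable. Jia, Prater-Bennette and Shen \cite{JPS} singled out two properties, invariance under scaling and under signed permutations. We add the first axiom in Hurley and Rickard's list for measures of sparsity \cite{HR}. This \emph{Robin Hood axiom} says that evening out the magnitudes of two entries, while keeping their sum, cannot make a vector sparser. Equivalently, the function is Schur-concave in the magnitudes, a condition advocated earlier in \cite{KDR}. The following functions satisfy it:
\begin{itemize}
\item the scale invariant functions $\ell_0$ and $h_p=(\|\cdot\|_1/\|\cdot\|_2)^p$, the effective sparsity of every order \cite{Lopes}, one minus the Gini index, and the ratio of $\ell_1$ to any signed permutation invariant norm;
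\item the penalties $\ell_1-\ell_2$ and $\sum_i\phi(|u_i|)$ with $\phi\ge0$ concave and nondecreasing, and the indicator functions of their sublevel sets.
\end{itemize}

For $\vx\in\R^n$ and $\rho>0$, the set $\mathrm{prox}_{\frac1\rho f}(\vx)$ consists of the global minimizers of
\begin{equation}\label{eq:F}
F(\vu):=\frac{\rho}{2}\|\vu-\vx\|_2^2+f(\vu).
\end{equation}
The WRD procedure of \cite{JPS} minimizes $F$ for a scale and signed permutation invariant $f$ in three steps. The $\vw$-step finds a unit direction $\vw$, the $r$-step sets the length to $\langle\vx,\vw\rangle$, and the $d$-step compares the result with the origin. The $\vw$-step is a nonconvex problem on a sphere. In \cite{JPS} it is solved exactly for $h_2$, treated by a local method for $h_1$, and left unsolved for general $f$.

We show that a single method performs this step, to any fixed relative accuracy, for all functions that obey the Robin Hood axiom. Normalize $f$ so that, like $\ell_0$ and $h_2$, it vanishes at the origin and takes values in $[1,n]$ elsewhere. Call $\vv$ a \emph{$(1+\eps)$-proximal point} if $F(\vv)\le(1+\eps)\min F$. Let $Q(n,\eps)$ be the least number of evaluations of $f$ with which a randomized algorithm finds such a point, with probability at least $2/3$ on every instance. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for each fixed $\eps>0$,
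\begin{equation}\label{eq:main}
n^{\underline\kappa(\eps)-o(1)}\le Q(n,\eps)\le n^{\kappa(\eps)+o(1)},
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa(\eps):=\frac{\sqrt{9+8/\eps}-3}{2},\qquad
\underline\kappa(\eps):=\max\left\{\frac1{2(1+\eps)},\ \frac1{2\ee\sqrt\eps}-1\right\}.
\end{equation}
Both exponents are of order $1/\sqrt{\eps(1+\eps)}$. Up to logarithmic factors, $n$ evaluations give the factor $3/2$, $n^2$ give $6/5$, and $n^3$ give $10/9$. A second construction shows that the lower exponent is asymptotically exact as $\eps\to\infty$. With an added tolerance that enters the cost logarithmically, the upper bound also covers the second group of examples above.

Our approach rests on a property of the displacement $\vu-\vx$. When $\vx$ is sorted, the Robin Hood axiom lets us take this displacement to be nonincreasing on the support of $\vu$. Replacing it by a vector that majorizes it cannot increase $f$. We therefore need only a small set of short vectors that together majorize the whole unit ball. The squared norm of a monotone vector is the measure of the lines that cut the graph of its partial sums, and this lets us draw such a set from a Poisson process of lines.

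Two further results mark the limits of the problem. With the two invariances of \cite{JPS} alone, every constant factor costs $\ee^{(1-o(1))n}$ evaluations. Moreover, $n^{\Omega(1/\sqrt\eps)}$ evaluations are already needed for squared ratios of norms that lie within a factor $1+3\eps$ of $h_2$.

Earlier algorithms use the formula of the penalty. Besides \cite{JPS} and its application in \cite{JPS2}, we mention \cite{Tao} for $\ell_1/\ell_2$ and \cite{GMS} for sorted nonconvex penalties. Where an exact formula exists, it is much faster than our method. We know of no earlier polynomial-time guarantee, for any constant factor, that covers the whole class. The idea of one list serving many symmetric objectives appears in fair optimization, where lists of size $n^{O(1/\eps)}$ serve all symmetric monotone norms \cite{CS,Gupta}. Those constructions round a vector relative to its own size. That does not suffice here, since $\|\vu-\vx\|_2$ may be far smaller than $\|\vx\|_2$.

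The order $\eps^{-1/2}$ is familiar from the entropy of convex functions \cite{Bronshtein}. From stochastic geometry we borrow Crofton's formula, the scaling argument behind Gamma-type laws \cite{MZ}, and Groeneboom's Markov description of a Poisson convex hull \cite{Groeneboom}. The number $\kappa(\eps)$ coincides with the growth exponent, at $z=1+1/\eps$, of the generating function of the vertex count of a random convex chain, found by Besau and Th\"ale \cite{BT}.

Section~\ref{sec:reform} reduces the proximal problem to a covering problem. Section~\ref{sec:upper} constructs the covers and states the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Sparsity Measures and their Proximity Operators}\label{sec:reform}

We write $[n]=\{1,\dots,n\}$, $\ve$ for the all-ones vector, and $\Rnd$ for the cone of nonnegative nonincreasing vectors. The vector $|\vu|^\downarrow$ lists the magnitudes of $\vu$ in nonincreasing order, $\vu_{[k]}$ consists of the first $k$ entries of $\vu$, and $S_k(\vu):=u_1+\dots+u_k$.

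For nonincreasing $\va,\vb\in\R^m$, we say that $\va$ \emph{majorizes} $\vb$, written $\vb\prec\va$, if $S_k(\vb)\le S_k(\va)$ for all $k$, with equality for $k=m$. Summation by parts then gives $\langle\va-\vb,\vb\rangle\ge0$, so
\begin{equation}\label{eq:maj}
\vb\prec\va\quad\Longrightarrow\quad\|\vb\|_2^2+\|\va-\vb\|_2^2\le\|\va\|_2^2 .
\end{equation}

A function $f:\R^n\to[0,+\infty]$ is a \emph{sparsity measure} if
\begin{itemize}
\item[(A1)] $f(\vu)=f(|\vu|^\downarrow)$ for all $\vu$;
\item[(A2)] $f(\alpha\vu)\le f(\vu)$ for all $\vu$ and $0\le\alpha\le1$;
\item[(A3)] $f(\vv)\le f(\vu)$ whenever $\vu,\vv\in\Rnd$ and $\vu\prec\vv$.
\end{itemize}
Condition (A3) is the Robin Hood axiom. We denote by $\cF_n$ the set of lower semicontinuous, scale invariant sparsity measures with $f(\vzero)=0$ and $1\le f\le n$ elsewhere. The quantity $Q(n,\eps)$ refers to this class.

\subsection{Properties}

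For $\vu,\vv\in\Rnd$, write $\vv\sparser\vu$ if $\vv=\alpha\vu'$ for some $\alpha\in[0,1]$ and some $\vu'\in\Rnd$ with $\vu\prec\vu'$. This relation is transitive, and $\{\vv:\vv\sparser\vu\}$ is compact. If $\vv\sparser\vu$, then $f(\vv)\le f(\vu)$ for every sparsity measure.

\begin{lemma}\label{lem:mult}
Let $\vu\in\Rnd$ and $v_i=c_iu_i$, where $1\ge c_1\ge\dots\ge c_n\ge0$. Then $\vv\sparser\vu$.
\end{lemma}
\begin{proof}
We may assume $\vv\ne\vzero$. We have $S_k(\vv)\ge c_kS_k(\vu)$ and $S_n(\vv)-S_k(\vv)\le c_k(S_n(\vu)-S_k(\vu))$. These imply $S_k(\vv)/S_n(\vv)\ge S_k(\vu)/S_n(\vu)$. Take $\alpha=S_n(\vv)/S_n(\vu)$.
\end{proof}

For the rest of this section fix $\vx\in\Rnd$, and put $\tau_k:=\sum_{i>k}x_i^2$. The next lemma with $\eta=0$ is the monotonicity of the displacement. A positive $\eta$ leaves room for rounding.

\begin{lemma}\label{lem:structure}
Let $\vu\in\Rnd$ and $0\le\eta<1$. There are $k\in\{0,\dots,n\}$ and $\vu^\star\sparser\vu$, vanishing outside $[k]$, such that $\vy:=(\vu^\star-\vx)_{[k]}$ satisfies
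\[
\|\vy\|_2^2+(1-\eta)^2\tau_k\le\|\vu-\vx\|_2^2 .
\]
If $k\ge1$, the following statements also hold:
\begin{itemize}
\item[(i)] $x_k>0$ and $y_k>-(1-\eta)x_k$;
\item[(ii)] $\vy$ is nonincreasing;
\item[(iii)] $S_k(\vy)\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
Minimize the cost $\|(\vv-\vx)_{[k]}\|_2^2+(1-\eta)^2\tau_k$ over the pairs $(k,\vv)$ in which $\vv\sparser\vu$ vanishes outside $[k]$. Let $(k,\vu^\star)$ be a minimizer with the smallest $k$. Comparison with $(n,\vu)$ gives the inequality.

(i) Setting $u^\star_k$ to zero gives an admissible pair with index $k-1$, by Lemma~\ref{lem:mult}. Its cost is strictly larger, so $y_k^2<(1-\eta)^2x_k^2$. In particular $u_k^\star>0$.

(ii) If $y_i<y_{i+1}$, moving a small amount from $u^\star_{i+1}$ to $u^\star_i$ lowers the cost. Sorting the result does not raise the cost and gives a vector that majorizes $\vu^\star$. This contradicts minimality.

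(iii) The vectors $\alpha\vu^\star$ with $0\le\alpha\le1$ are admissible, so $\langle\vu^\star_{[k]},\vy\rangle\le0$. Both vectors are nonincreasing, and Chebyshev's sum inequality gives $S_k(\vu^\star)S_k(\vy)\le k\langle\vu^\star_{[k]},\vy\rangle\le0$.
\end{proof}

\subsection{Reformulation}

Let $\M^m$ be the cone of nonincreasing vectors in $\R^m$ with zero sum. Their partial sums are nonnegative, so $\alpha\va\prec\va$ for $\va\in\M^m$ and $0\le\alpha\le1$. For $C\ge1$, a finite set $\cA\subset\M^m$ is a \emph{$C$-cover} if its members satisfy $\|\va\|_2^2\le C$ and every $\vd\in\M^m$ with $\|\vd\|_2\le1$ is majorized by one of them. Geometrically, the permutahedra generated by $\cA$ cover the unit ball of $\ve^\perp$; see \cite{MOA}.

Suppose that a $C$-cover $\cA_m\subset\M^m$ is given for each $m\in[n]$, and let $0<\eta\le1/4$. For $\delta>0$ we build a list $\cL(\delta)$ of candidates.

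Let $\mathcal M$ consist of the powers of two in $[n]$ and the indices
\[
m_j:=\min\{m\in[n]:\tau_m\le j\eta\delta^2\},\qquad j=0,\dots,\lceil2/\eta\rceil .
\]
For $m\in\mathcal M$ with $x_m>0$, put $b_m:=\min\{x_m,\delta/\sqrt m\}$. Consider the integer multiples $c$ of $\eta b_m$ that satisfy
\begin{equation}\label{eq:c}
|c|\le2b_m,\qquad c\ge-x_m,\qquad R^2:=(1+8\eta)\delta^2-\tau_m-mc^2\ge0 .
\end{equation}
For each such $c$ and each $\va\in\cA_m$, take $R\ge0$ and define $\vz\in\R^m$ by
\begin{equation}\label{eq:z}
S_i(\vz)=\min\{ci+RS_i(\va),\ cm+(m-i)x_m\},\qquad0\le i\le m .
\end{equation}
The right-hand side is concave in $i$, equals $0$ at $i=0$, and equals $cm$ at $i=m$. Thus $\vz$ is nonincreasing and $z_m\ge-x_m$, so $(\vx_{[m]}+\vz,\vzero)\in\Rnd$. The list $\cL(\delta)$ consists of all these vectors and the origin. Its size is
\begin{equation}\label{eq:size}
O\big(\eta^{-1}(\eta^{-1}+\log n)\big)\cdot\max_m|\cA_m| .
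\end{equation}

\begin{proposition}\label{prop:list}
For every $\vu\in\Rnd$ with $\|\vu-\vx\|_2\le\delta$, there is $\vv\in\cL(\delta)$ with
\[
\vv\sparser\vu\quad\text{and}\quad\|\vv-\vx\|_2^2\le C(1+8\eta)\delta^2 .
\]
\end{proposition}
\begin{proof}
Take $k$, $\vu^\star$ and $\vy$ from Lemma~\ref{lem:structure}. Since $(1-\eta)^{-2}\le1+4\eta$, we have
\begin{equation}\label{eq:budget}
\|\vy\|_2\le\delta,\qquad\|\vy\|_2^2+\tau_k\le(1+4\eta)\delta^2 .
\end{equation}
If $k=0$, take $\vv=\vzero$. Assume $k\ge1$.

We first round the support. Let $m$ be the largest element of $\mathcal M$ not exceeding $k$. Then $k<2m$. For $j=\lceil\tau_k/(\eta\delta^2)\rceil$ we have $m_j\le k$, hence $m_j\le m$ and $\tau_m\le\tau_k+\eta\delta^2$.

Next we round the mean $\bar y:=S_m(\vy)/m$. By (i) and (ii), $x_m>0$ and all entries of $\vy$ are at least $-(1-\eta)x_m$. By (iii),
\[
S_m(\vy)\le-\sum_{m<i\le k}y_i\le mx_m .
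\]
Together with $m\bar y^2\le\delta^2$, this gives $|\bar y|\le b_m$. Let $c$ be the largest multiple of $\eta b_m$ not exceeding $\bar y$, and set
\[
\vy':=\vy_{[m]}-(\bar y-c)\ve,\qquad\vu':=(\vx_{[m]}+\vy',\vzero).
\]
The entries of $\vy'$ are at least $-x_m$, so $\vu'\in\Rnd$. Lemma~\ref{lem:mult}, with multipliers $1-(\bar y-c)/u_i^\star$ for $i\le m$ and $0$ for $i>m$, shows that $\vu'\sparser\vu^\star$. Moreover,
\[
\|\vy'\|_2^2=\|\vy_{[m]}\|_2^2+m(c^2-\bar y^2)\le\|\vy\|_2^2+3\eta\delta^2 .
\]
By \eqref{eq:budget}, $\|\vy'\|_2^2+\tau_m\le(1+8\eta)\delta^2$. Since $c$ is the mean of $\vy'$, it satisfies \eqref{eq:c}, and $\vy'=c\ve+R\vd$ with $\vd\in\M^m$ and $\|\vd\|_2\le1$.

Finally, choose $\va\in\cA_m$ with $\vd\prec\va$, and define $\vz$ by \eqref{eq:z}. The number $S_i(\vy')$ is at most the first term of the minimum because $\vd\prec\va$. It is at most the second because the entries of $\vy'$ are at least $-x_m$. Hence $\vy'\prec\vz\prec c\ve+R\va$. The candidate $\vv=(\vx_{[m]}+\vz,\vzero)$ majorizes $\vu'$, and \eqref{eq:maj} gives
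\[
\|\vv-\vx\|_2^2\le mc^2+CR^2+\tau_m\le C(1+8\eta)\delta^2 .\qedhere
\]
\end{proof}

It remains to search over the radius. Given $\Delta_0>0$ and $\Delta_1\ge0$, define $\delta_j$ by $\frac\rho2\delta_j^2=\Delta_0(1+\eta)^j$. Let $\cL[\Delta_0,\Delta_1]$ be the union of the lists $\cL(\delta_j)$, from $j=0$ to the first $j$ with $\frac\rho2\delta_j^2\ge\Delta_1$.

\begin{theorem}\label{thm:reform}
Let $\vx\in\Rnd$, $\rho>0$ and $C':=C(1+8\eta)(1+\eta)$. The following statements hold:
\begin{itemize}
\item[(i)] For every sparsity measure $f$ and every $\vu\in\R^n$, some $\vv\in\cL[\Delta_0,\frac\rho2\|\vx\|_2^2]$ satisfies
\[
F(\vv)\le C'\,\frac\rho2\|\vu-\vx\|_2^2+f(\vu)+C'\Delta_0 .
\]
\item[(ii)] For every $f\in\cF_n$, some $\vv\in\cL[\eta,n]$ satisfies $F(\vv)\le C'\min F$.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $\vu$ by $|\vu|^\downarrow$ preserves $f(\vu)$ and does not increase $\|\vu-\vx\|_2$, so let $\vu\in\Rnd$. If $\frac\rho2\|\vu-\vx\|_2^2\le\Delta_1$, apply Proposition~\ref{prop:list} with the smallest $\delta_j\ge\|\vu-\vx\|_2$. It gives a candidate with
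\begin{equation}\label{eq:cand}
F(\vv)\le C(1+8\eta)\Big((1+\eta)\frac\rho2\|\vu-\vx\|_2^2+\Delta_0\Big)+f(\vu).
\end{equation}
This proves (i) when $\|\vu-\vx\|_2\le\|\vx\|_2$. Otherwise $F(\vzero)\le F(\vu)$, and the origin is in the list.

For (ii), let $\vu$ minimize $F$. We may assume $\vu\ne\vzero$. Then $f(\vu)\ge1$ and $\frac\rho2\|\vu-\vx\|_2^2\le F(\vx)\le n$. The claim follows from \eqref{eq:cand}, because $\Delta_0=\eta\le\eta f(\vu)$.
\end{proof}

\section{The Proximity Operator of an Arbitrary Sparsity Measure}\label{sec:upper}

By Theorem~\ref{thm:reform}, we only have to find small covers. We take $\cA_1=\{\vzero\}$, and assume from now on that $n\ge3$ and $2\le m\le n$. For $k\in[m-1]$ and $t\in\R$, put
\[
\sigma_k:=\sqrt{\frac{k(m-k)}m},\qquad t_k:=\log\frac k{m-k},\qquad\varphi(t):=\frac1{4\cosh^2(t/2)} .
\]
Note that $\int_{-L}^L\varphi=\tanh(L/2)$. The first lemma shows that it is enough to majorize one vector at a time.

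\begin{lemma}\label{lem:sample}
Let $\va\in\M^m$ be a random vector with $\|\va\|_2^2\le C$ that majorizes each fixed unit vector of $\M^m$ with probability at least $\chi$. Let $0<\eta\le1/4$. Then $O(\chi^{-1}\eta^{-2}\log^2n)$ independent copies of $\ee^{3\eta}\va$ form an $\ee^{6\eta}C$-cover with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Let $\vd\in\M^m$ be a unit vector. By concavity, $S_k(\vd)/k$ is nonincreasing and $S_k(\vd)/(m-k)$ is nondecreasing. Also, $S_1(\vd)$ or $S_{m-1}(\vd)$ is at least $m^{-1/2}$. Hence, for $j,k\in[m-1]$,
\[
m^{-3/2}\le S_k(\vd)\le m^{1/2},\qquad|\log S_k(\vd)-\log S_j(\vd)|\le|t_k-t_j| .
\]
Select $O(\eta^{-1}\log n)$ indices so that every $t_k$ is within $\eta$ of a selected one. Define the type of $\vd$ as the list of the integers $\lfloor\eta^{-1}\log S_k(\vd)\rfloor$ at the selected indices. There are $\exp(O(\eta^{-2}\log^2n))$ types, and $\vd\prec\ee^{3\eta}\vd'$ whenever $\vd$ and $\vd'$ have the same type. A union bound over one representative of each type completes the proof.
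\end{proof}

Both of our constructions use a Crofton formula for the squared norm. To $\vp=(\alpha,\beta)\in\R^2_+$ we attach the line
\[
\ell_{\vp}(k):=\frac1{\sqrt2}\Big(k\alpha+\frac{m-k}m\beta\Big).
\]
These are exactly the affine functions that are nonnegative at $0$ and $m$. For $\va\in\M^m$, set
\[
\Omega(\va):=\{\vp\in\R^2_+:\ell_{\vp}(k)<S_k(\va)\text{ for some }k\in[m-1]\}.
\]
For $\vy\in\R^{m-1}_+$, let $\va[\vy]\in\M^m$ be the vector whose partial sums form the least concave majorant of $0,\sigma_1\sqrt{y_1},\dots,\sigma_{m-1}\sqrt{y_{m-1}},0$. Every $\va\in\M^m$ equals $\va[\vy]$ for its \emph{profile} $y_k=S_k(\va)^2/\sigma_k^2$.

\begin{lemma}\label{lem:crofton}
The area of $\Omega(\va)$ is $\|\va\|_2^2$. Furthermore,
\begin{equation}\label{eq:profile}
\|\va[\vy]\|_2^2=\int_{\R}\max_k\,y_k\,\varphi(t-t_k)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
The map from $\vp$ to the slope $s$ and the intercept $\ell_{\vp}(0)$ has Jacobian $1/2$. For $s\ge0$, membership in $\Omega(\va)$ means
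\[
0\le\ell_{\vp}(0)<\max_{0\le k\le m}(S_k(\va)-sk)=\sum_i(a_i-s)_+ .
\]
Integration over $s\ge0$ shows that this part has area $\sum_i(a_i)_+^2$. By symmetry, the part with $s<0$ has area $\sum_i(-a_i)_+^2$.

Now substitute $\alpha=\sqrt{r/(2m)}\,\ee^{-t/2}$ and $\beta=\sqrt{rm/2}\,\ee^{t/2}$. Then $d\alpha\,d\beta=\frac14\,dr\,dt$ and $\ell_{\vp}(k)=\sigma_k\sqrt r\cosh((t-t_k)/2)$. A line lies above a sequence if and only if it lies above its least concave majorant. So $\Omega(\va[\vy])$ is given by $r<4\max_ky_k\varphi(t-t_k)$, and \eqref{eq:profile} follows.
\end{proof}

\subsection{Special case: large approximation factors}

For large $C$, a profile that is constant on long intervals of $t$ is enough.

\begin{proposition}\label{prop:large}
There is a function $\vartheta(C)$, tending to $1$ as $C\to\infty$, with the following property. For all large $C$ and all $m\le n$, some random $\va\in\M^m$ with $\|\va\|_2^2\le C$ majorizes each unit vector of $\M^m$ with probability at least $\frac12n^{-\vartheta(C)/(2C)}$.
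\end{proposition}
\begin{proof}
Let $T=\sqrt C$, $A=C/(1+T/4)$ and $J=\lceil2T^{-1}\log n\rceil+1$. Cut $\R$ into intervals of length $T$, with a uniformly random shift, and take $J$ consecutive intervals $I_1,\dots,I_J$ that contain all the $t_k$. Draw $\vq$ independently and uniformly from $\{\vq\in\R^J_+:\sum_jq_j\le A\}$. Put $\va=\va[\vy']$, where $y'_k=q_j$ for $t_k\in I_j$. By \eqref{eq:profile},
\[
\|\va\|_2^2\le\sum_jq_j\int_{\R}\sup_{s\in I_j}\varphi(t-s)\,dt=(1+T/4)\sum_jq_j\le C .
\]

Let $\vd$ be a unit vector with profile $\vy$. Put $p_j=\max\{y_k:t_k\in I_j\}$, where an empty maximum is zero. If $q_j\ge p_j$ for all $j$, then $\vd\prec\va$. Given the shift, this has probability $(1-\sum_jp_j/A)_+^J$.

Put $L=\log T$. If $|t-t_k|\le T/2$, then $\int_{|s|\le T/2+L}\varphi(t+s-t_k)\,ds\ge\tanh(L/2)$. Hence \eqref{eq:profile} gives
\[
\E\sum_jp_j=\frac1T\int_{\R}\max\{y_k:|t-t_k|\le T/2\}\,dt\le\frac{T+2L}{T\tanh(L/2)}=:\mu .
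\]
As $C\to\infty$, we have $\mu/A=(1+o(1))T/(4C)\to0$. By Jensen's inequality, the probability of success is at least $(1-\mu/A)^J$, which gives the claim.
\end{proof}

\subsection{General case: any approximation factor}

We now take lower envelopes of random lines. For a nonempty locally finite set $P\subset\R^2_+$, define $\va(P)\in\M^m$ and its energy by
\[
S_k(\va(P)):=\min_{\vp\in P}\ell_{\vp}(k)\quad(k\in[m-1]),\qquad E(P):=\|\va(P)\|_2^2 .
\]
The \emph{basis} of $P$ is the set of points that attain one of these minima. Ties have probability zero below, so a basis has at most $m-1$ points.

We use the Mecke formula \cite[Theorem 4.4]{LP}. For a Poisson process $P$ with diffuse intensity measure $\mu$, and measurable $g\ge0$, it states that
\[
\E\sum_{\vp_1,\dots,\vp_j\in P\text{ distinct}}g(\vp_1,\dots,\vp_j,P)=\int\E\,g(\vp_1,\dots,\vp_j,P\cup\{\vp_1,\dots,\vp_j\})\,d\mu^j .
\]
Let $dB$ denote Lebesgue measure on $(\R_+^2)^j$ divided by $j!$. The formula shows that the basis of a Poisson process of rate $\lambda$ on a set $K\subset\R_+^2$ of infinite area has the law
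\begin{equation}\label{eq:basis}
\lambda^j\exp\big(-\lambda\operatorname{area}(K\cap\Omega(\va(B)))\big)\,dB
\end{equation}
on the $j$-point bases $B\subset K$. The following inequality is the main step. Its right-hand side does not depend on the vector to be majorized.

\begin{proposition}\label{prop:key}
Let $C>1$ and $z=C/(C-1)$. Let $P$ be a Poisson process of rate one on $\R^2_+$, and let $N$ be the size of its basis. For a unit vector $\vd\in\M^m$, let $\cG$ be the event $\vd\prec\sqrt C\,\va(P)/\|\va(P)\|_2$. Then
\[
\E\big[Nz^N\mathbf 1_{\cG}\big]\ge1 .
\]
\end{proposition}
\begin{proof}
Let $K=\R_+^2\setminus\Omega(\vd)$ be the set of lines that lie above the partial sums of $\vd$. If $B\subset K$, then $\vd\prec\va(B)$, and $K\cap\Omega(\va(B))$ has area $E(B)-1$ by Lemma~\ref{lem:crofton}.

Let points arrive in $K$ according to a Poisson process of rate one on $K\times(0,\infty)$. Let $P_\lambda$ be the set of arrivals up to time $\lambda$, and put $E_\lambda=E(P_\lambda)$. By \eqref{eq:maj}, $E_\lambda$ is a nonincreasing step function. It tends to infinity as $\lambda\downarrow0$. It tends to $1$ as $\lambda\to\infty$, since the concave sequence $S_k(\vd)$ has at each $k$ a supporting line $\ell_{\vp}$, and $\vp+\R_+^2\subset K$.

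Fix $\gamma>0$ so small that $I:=[(1-\gamma)C,C]\subset(1,\infty)$. We first claim that $E_\lambda$ visits $I$ with probability at least $\gamma$. Given $P_\lambda$ with $E_\lambda>C$, define
\[
U_\lambda=\{\vp\in K:E(P_\lambda\cup\{\vp\})\le C\},\qquad U'_\lambda=\{\vp\in K:E(P_\lambda\cup\{\vp\})\in I\}.
\]
Along a ray $\{\sqrt s\,\vp_0:s>0\}$, area is proportional to $ds$. The function $g(s)=E(P_\lambda\cup\{\sqrt s\,\vp_0\})$ is continuous and nondecreasing, and it exceeds $C$ for large $s$. The partial sums of $s^{-1/2}\va(P_\lambda\cup\{\sqrt s\,\vp_0\})$ are nonincreasing in $s$, so $g(s)/s$ is nonincreasing by \eqref{eq:maj}. If the ray meets $U_\lambda$, it does so in an interval $[s_0,s_1]$ with $g(s_1)=C$. The points of this interval with $s\ge(1-\gamma)s_1$ lie in $U'_\lambda$. Hence
\[
\operatorname{area}(U'_\lambda)\ge\gamma\operatorname{area}(U_\lambda).
\]
Exactly one arrival takes the energy from above $C$ to at most $C$. By the Mecke formula,
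\[
\int_0^\infty\E\big[\mathbf 1_{\{E_\lambda>C\}}\operatorname{area}(U_\lambda)\big]\,d\lambda=1 .
\]
The same integral with $U'_\lambda$ is the probability that this arrival takes the energy into $I$. The claim follows.

Every visit to $I$ ends with a jump, and jumps occur at rate $E_\lambda-1$. Counting the jumps that start in $I$ and using \eqref{eq:basis}, we obtain
\begin{equation}\label{eq:green}
\gamma\le\int_0^\infty\E\big[(E_\lambda-1)\mathbf 1_{\{E_\lambda\in I\}}\big]\,d\lambda
=\sum_{j=1}^{m-1}\int_{B\subset K,\ |B|=j,\ E(B)\in I}\frac{j!\,dB}{(E(B)-1)^j}.
\end{equation}

Regard $\cG$ as a set of bases. It contains every basis in \eqref{eq:green}, because $\vd\prec\va(B)$ and $E(B)\le C$. The dilation $B\mapsto\sqrt sB$ preserves $\cG$, multiplies $E$ by $s$, and multiplies $dB$ by $s^j$. So the $j$-point bases in $\cG$ with $E\le s$ have measure $V_js^j$ for some constant $V_j$. Formula \eqref{eq:basis}, applied to the whole quadrant with $\lambda=1$, gives $\Pp(\cG,N=j)=j!\,V_j$. Thus \eqref{eq:green} implies
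\[
\gamma\le\sum_{j=1}^{m-1}\Pp(\cG,N=j)\int_I\frac{js^{j-1}}{(s-1)^j}\,ds .
\]
Divide by $\gamma$ and let $\gamma\downarrow0$. The $j$th integral divided by $\gamma$ tends to $jz^j$.
\end{proof}

Proposition~\ref{prop:key} tells us to give weight about $z^N$ to an envelope with $N$ lines. We now describe a random envelope that does so. Let $\kappa=\kappa(C-1)$, so that $(\kappa+1)(\kappa+2)=2z$. Put
\[
\nu:=\kappa+\frac1{\log n},\qquad\bar z:=\frac{(\nu+1)(\nu+2)}2,\qquad\zeta:=\frac{z+\bar z}2,\qquad
\psi(\alpha):=1+\frac{\zeta\,(m\sqrt\zeta\,\alpha)^\nu}{1-\zeta/\bar z}.
\]
Generate a concave piecewise linear function $W$ on $[1,m^2]$ as follows.
\begin{itemize}
\item Draw $W(1)=\alpha_0>0$ from the density $Z^{-1}\alpha\ee^{-\alpha^2/2}\psi(\alpha)$, where $Z$ is the normalizing constant.
\item Draw the initial slope $\alpha_1$ uniformly from $(0,\alpha_0)$.
\item As the argument of $W$ increases, let the slope jump from $\alpha$ to $\alpha'\in(0,\alpha)$ at the rate $\zeta(\alpha-\alpha')\psi(\alpha')\psi(\alpha)^{-1}\,d\alpha'$.
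\end{itemize}
Finally, let $\va$ be the vector in $\M^m$ determined by
\begin{equation}\label{eq:sampler}
\|\va\|_2^2=C,\qquad S_k(\va)\ \text{proportional to}\ (m-k)\,W\Big(\frac{mk}{m-k}\Big),\quad k\in[m-1].
\end{equation}

\begin{proposition}\label{prop:sampler}
The vector \eqref{eq:sampler} majorizes each unit vector of $\M^m$ with probability at least $c\,n^{-\kappa}/\log^2n$. The constant $c>0$ can be chosen uniformly for $C$ in a compact subset of $(1,\infty)$.
\end{proposition}
\begin{proof}
Let $P$ be as in Proposition~\ref{prop:key}, and put $W_P(r)=\min_{(\alpha,\beta)\in P}(\beta+\alpha r)$. With $r_k=mk/(m-k)\in(1,m^2)$, we have $S_k(\va(P))=\frac{m-k}{\sqrt2\,m}W_P(r_k)$. So \eqref{eq:sampler} applied to $W_P$ gives $\sqrt C\va(P)/\|\va(P)\|_2$, and it suffices to compare the laws of $W$ and $W_P$.

Suppose $W_P$ has $M$ pieces on $[1,m^2]$, with slopes $\alpha_1>\dots>\alpha_M$ and breakpoints $\xi_1<\dots<\xi_{M-1}$. Then $M\ge N$. Put $\alpha_0=W_P(1)$. The intercepts of the pieces are
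\[
\beta_1=\alpha_0-\alpha_1,\qquad\beta_{j+1}=\beta_j+(\alpha_j-\alpha_{j+1})\xi_j .
\]
The line $\beta+\alpha r$ passes below $W_P$ somewhere on $[1,m^2]$ exactly when $\beta<(\alpha_0-\alpha)_++\int_1^{m^2}(W_P'-\alpha)_+$. Integrating over $\alpha$ gives the area of these lines. By the Mecke formula, the variables $\alpha_0,\dots,\alpha_M,\xi_1,\dots,\xi_{M-1}$ therefore have the density
\begin{equation}\label{eq:density}
\exp\Big(-\frac{\alpha_0^2}2-\frac12\int_1^{m^2}(W_P')^2\Big)\prod_{j<M}(\alpha_j-\alpha_{j+1}).
\end{equation}

Let $\Lambda(\alpha)$ be the total jump rate of the slope of $W$. From $\int_0^\alpha(\alpha-\alpha')\alpha'^\nu d\alpha'=\alpha^{\nu+2}/(2\bar z)$ we get
\[
\Lambda(\alpha)-\frac{\alpha^2}2=\frac{\alpha^2}{2\psi(\alpha)}\Big(\zeta-1-\zeta(m\sqrt\zeta\,\alpha)^\nu\Big)\le\frac1{2m^2}.
\]
Indeed, the bracket is at most $\zeta$, and it is negative when $\alpha\ge1/(m\sqrt\zeta)$. Since $\psi(\alpha_0)\ge\psi(\alpha_1)$ and $\psi\ge1$, the density of $W$ divided by \eqref{eq:density} is
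\[
\frac{\psi(\alpha_0)}Z\,\zeta^{M-1}\,\frac{\psi(\alpha_M)}{\psi(\alpha_1)}\exp\Big(-\int_1^{m^2}\big(\Lambda(W')-\tfrac12W'^2\big)\Big)\ge\frac{\zeta^{M-1}}{\sqrt\ee\,Z}.
\]
We have $\zeta^M\ge\zeta^N\ge Nz^{N-1}(\zeta-z)$. By Proposition~\ref{prop:key}, the probability of success is at least $(\zeta-z)/(\sqrt\ee\,z\zeta Z)$. Both $\zeta-z$ and $1-\zeta/\bar z$ are of order $1/\log n$, and $m^\nu\le\ee\,n^\kappa$. Hence $Z=O(n^\kappa\log n)$, which completes the proof.
\end{proof}

One sample costs $O(m)$ expected operations, counting standard random variates at unit cost. Each jump multiplies the slope by a $\mathrm{Beta}(1,2)$ or a $\mathrm{Beta}(\nu+1,2)$ variable. The slope thus falls below $1/m$ after $O(\log m)$ expected jumps, and at most $\zeta/2$ further jumps are expected after that.

Algorithm~\ref{alg} puts these pieces into the WRD procedure.

\begin{algorithm}[ht]
\caption{Approximating the proximity operator of $f\in\cF_n$}\label{alg}
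\begin{algorithmic}[1]
\State \textbf{Input:} $\vx\in\R^n$, $\rho>0$, $\eps>0$, and a routine that evaluates $f$
\State \textbf{Output:} a $(1+\eps)$-proximal point
\State Set $\eta=\min\{\eps,1\}/(100\log n)$ and $C=(1+\eps)\ee^{-15\eta}$.
\State Draw the sets $\cA_m$ by Lemma~\ref{lem:sample} from the vector \eqref{eq:sampler}.
\State Replace $\vx$ by $|\vx|^\downarrow$ and form $\cL=\cL[\eta,n]$. If $\cL=\{\vzero\}$, return $\vzero$.
\State Minimize $f(\vw)-\frac\rho2\langle\vx,\vw\rangle^2$ over $\vw\in\{\vv/\|\vv\|_2:\vzero\ne\vv\in\cL\}$. \hfill($\vw$-step)
\State Set $\vu=\langle\vx,\vw\rangle\vw$. \hfill($r$-step)
\State If $F(\vzero)\le F(\vu)$, set $\vu=\vzero$. \hfill($d$-step)
\State Restore the original order and signs, and return $\vu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $\eps>0$. Algorithm~\ref{alg} evaluates $f$ at $O(n^{\kappa(\eps)}\log^{10}n)$ points. These points do not depend on $f$, and each is formed in $O(n)$ operations. With probability at least $1-1/n$ over the draw of the sets $\cA_m$, the output is a $(1+\eps)$-proximal point simultaneously for all $f\in\cF_n$, $\vx\in\R^n$ and $\rho>0$.
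\end{theorem}
\begin{proof}
The number $C$ lies in a compact subset of $(1,\infty)$ that depends only on $\eps$, and $\kappa(C-1)=\kappa(\eps)+O(1/\log n)$. By Lemma~\ref{lem:sample} and Proposition~\ref{prop:sampler}, each $\cA_m$ has $O(n^{\kappa(\eps)}\log^6n)$ elements. All of them are $\ee^{6\eta}C$-covers with probability at least $1-1/n$. There are $O(\log^2n)$ radii, so \eqref{eq:size} gives the count.

By Theorem~\ref{thm:reform}(ii), some $\vv\in\cL$ is within the factor $\ee^{6\eta}C(1+8\eta)(1+\eta)\le1+\eps$ of the minimum. Suppose $\vv\ne\vzero$, and let $\vw=\vv/\|\vv\|_2$. By scale invariance, the least value of $F$ on the open ray through $\vv$ is $\frac\rho2\|\vx\|_2^2+f(\vw)-\frac\rho2\langle\vx,\vw\rangle^2$, attained at $\langle\vx,\vw\rangle\vw$. So the output is at least as good as $\vv$. The $d$-step covers the case $\vv=\vzero$.
\end{proof}

The same covers apply in two other settings. First, let $f$ be any sparsity measure and let $\Delta>0$. Theorem~\ref{thm:reform}(i) gives a point $\vv$ with
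\[
F(\vv)\le\inf_{\vu}\Big\{(1+\eps)\frac\rho2\|\vu-\vx\|_2^2+f(\vu)\Big\}+\Delta
\]
after $O(n^{\kappa(\eps)}\log^9n\cdot\log(2+\rho\|\vx\|_2^2/\Delta))$ evaluations. For an indicator function, this is an approximate projection computed from membership tests alone. Second, both guarantees hold for a sparsity measure of the singular values of a matrix, with the Frobenius norm, after one singular value decomposition. This follows from Mirsky's inequality \cite{Mirsky}: the Frobenius distance between two matrices is at least the Euclidean distance between their sorted singular values.

\section{Lower Bounds for the Proximity Operator}\label{sec:lower}

All our hard instances have $\vx=\ve$. At this point, with $\rho=2$, every nonnegative direction is optimal for $h_2$ \cite[Theorem 3.1]{JPS}, so a better direction can be hidden among them. We use the inequality
\begin{equation}\label{eq:dist}
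\|\vu-\ve\|_2^2\ge n-h_2(\vu).
\end{equation}
It is an equality for $\vu=\|\vw\|_1\vw$ with $\vw$ a nonnegative unit vector. In this section $\sigma_k$ and $t_k$ refer to $m=n$. Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$. The first lemma is the standard hiding argument; compare \cite{NY}.

\begin{lemma}\label{lem:hide}
Let $f_0$ be fixed, and let a random function $f_{\vb}$ agree with $f_0$ outside a set $H_{\vb}$ that contains every acceptable output. If $\Pp(\vu\in H_{\vb})\le\chi$ for each fixed $\vu$, then at least $2/(3\chi)-1$ evaluations are needed.
\end{lemma}
\begin{proof}
Fix the random bits of an algorithm that makes $q$ evaluations, and run it on $f_0$. Except with probability $(q+1)\chi$, the queries and the output of this run avoid $H_{\vb}$. In that case the run on $f_{\vb}$ is identical, and it fails.
\end{proof}

\begin{lemma}\label{lem:spread}
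Let $0<\theta<1$ and $s=(1-\theta)/(2\ee)$. Let $k_1<\dots<k_J$ be indices in $[n-1]$ with $t_{k_{i+1}}-t_{k_i}\ge2\log(1/\theta)$. There is a random unit vector $\vb\in\M^n$, with $b_k=b_{k+1}$ for all other $k$, that lies in any given closed ball of radius $s$ with probability at most $s^{-1}\ee^{-J}$.
\end{lemma}
\begin{proof}
We may assume $J\ge2$. Let $\mathbf 1_{[k]}$ be the indicator vector of $[k]$. The vectors $\vg_k=\sigma_k^{-1}(\mathbf 1_{[k]}-\frac kn\ve)\in\M^n$ satisfy $\langle\vg_j,\vg_k\rangle=\ee^{-|t_j-t_k|/2}$. The Gram matrix of $\vg_{k_1},\dots,\vg_{k_J}$ has determinant
\[
\prod_{i<J}\big(1-\ee^{-(t_{k_{i+1}}-t_{k_i})}\big)\ge(1-\theta^2)^J,
\]
and its row sums are at most $\lambda=(1+\theta)/(1-\theta)$. The combinations $\sum_ic_i\vg_{k_i}$ with $c_i\ge0$ and $\sum_ic_i^2\le1/\lambda$ therefore lie in the unit ball. Hence the cone generated by the $\vg_{k_i}$ fills at least the fraction
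\[
2^{-J}(1-\theta^2)^{J/2}\lambda^{-J/2}=(\ee s)^J
\]
of the unit sphere of their span. Let $\vb$ be uniform on this part of the sphere.

The points of the sphere in a ball of radius $s$ are within distance $s$ of one line through the origin in the span. The squared distance from a uniform point of the sphere to such a line has the $\mathrm{Beta}(\frac{J-1}2,\frac12)$ law. It is at most $s^2$ with probability at most $s^{J-1}$. Dividing by $(\ee s)^J$ proves the lemma.
\end{proof}

The gaps $t_{k+1}-t_k$ are $O(1/k+1/(n-k))$, and their sum is $2\log(n-1)$. For fixed $s<1/(2\ee)$, a greedy choice of indices therefore gives
\begin{equation}\label{eq:J}
J=(1-o(1))\frac{\log n}{\log(1/\theta)}\ge\Big(\frac1{2\ee s}-1-o(1)\Big)\log n .
\end{equation}
If we use only indices $k\le n/2$, we obtain half of this number, up to a factor $1-o(1)$.

\subsection{The two invariances alone are not enough}

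\begin{theorem}\label{thm:noRH}
Remove (A3) from the definition of $\cF_n$. Then any factor smaller than $n/2$ requires $\ee^{(1-o(1))n}$ evaluations, even for functions that are $n^3$-Lipschitz on the unit sphere.
\end{theorem}
\begin{proof}
All gaps $t_{k+1}-t_k$ are at least $4/n$. Take $\vb$ from Lemma~\ref{lem:spread} with $J=n-1$ and $\theta=\ee^{-2/n}$, so that $s\ge1/(2\ee n)$. Let $\vw_{\vb}=(\ve+\vb)/\sqrt{n+1}\in\Rnd$. For $\vu\ne\vzero$ put
\[
f_0(\vu)=n,\qquad f_{\vb}(\vu)=\min\Big\{n,\ 1+n^3\Big\|\frac{|\vu|^\downarrow}{\|\vu\|_2}-\vw_{\vb}\Big\|_2\Big\}.
\]
With $\rho=2$ we have $F(\ve+\vb)=2$ and $F(\vzero)=n$. So an acceptable output lies in $H_{\vb}=\{\vu\ne\vzero:f_{\vb}(\vu)<n\}$. For fixed $\vu$, the condition $\vu\in H_{\vb}$ confines $\vb$ to a ball of radius $\sqrt{n+1}/n^2$, which is less than $s$ for large $n$. Apply Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Special case: squared ratios of norms}

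\begin{theorem}\label{thm:ratio}
Fix $0<\eps<1/180$, and let $n$ be large. Finding a $(1+\eps)$-proximal point requires at least $n^{1/(27\sqrt\eps)-1/2}$ evaluations, even for $f=(\|\cdot\|_1/\|\cdot\|)^2\in\cF_n$, where $\|\cdot\|$ is a signed permutation invariant norm with $\|\cdot\|_2\le\|\cdot\|\le\sqrt{1+3\eps}\,\|\cdot\|_2$.
\end{theorem}
\begin{proof}
Take $\vb$ from Lemma~\ref{lem:spread} with $s=\sqrt{6\eps}$ and indices at most $n/2$. It is a unit vector with zero sum whose last $l\ge n/2$ entries are equal, so $1\ge b_n^2\,ln/(n-l)\ge nb_n^2$. Thus $\vw_{\vb}=(\ve/\sqrt n+\vb)/\sqrt2$ is a unit vector in $\Rnd$, and $h_2(\vw_{\vb})=n/2$. Define the norm
\[
\|\vu\|:=\max\big\{\|\vu\|_2,\ \sqrt{1+3\eps}\,\langle\vw_{\vb},|\vu|^\downarrow\rangle\big\}.
\]
For large $n$, the entries of $\sqrt{1+3\eps}\,\vw_{\vb}$ are at most $1$. Hence $f_{\vb}=(\|\cdot\|_1/\|\cdot\|)^2$ belongs to $\cF_n$.

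Let $f_0=h_2$ and $\rho=2$. Evaluation at $\|\vw_{\vb}\|_1\vw_{\vb}$ gives
\[
\min F\le\frac n2+\frac n{2(1+3\eps)}<\frac n{1+\eps}.
\]
By \eqref{eq:dist}, every acceptable output lies in $H_{\vb}=\{\vu:f_{\vb}(\vu)<h_2(\vu)\}$. If $\vu\in H_{\vb}$ and $\vw=|\vu|^\downarrow/\|\vu\|_2$, then $\langle\vw,\vw_{\vb}\rangle>(1+3\eps)^{-1/2}$, so $\|\vw-\vw_{\vb}\|_2^2<3\eps$. This confines $\vb$ to a ball of radius $s$. The result follows from Lemma~\ref{lem:hide}, half of the count \eqref{eq:J}, and $4\ee\sqrt6<27$.
\end{proof}

\subsection{General case: any approximation factor}

We first show that no short vector majorizes a large part of the unit ball.

\begin{proposition}\label{prop:source}
Fix $\eps>0$. There is a random $\vb\in\M^n$ with $\|\vb\|_2\le1$ such that
\[
\Pp(\vb\prec\va)\le n^{-\underline\kappa(\eps)+o(1)}
\]
uniformly over all $\va\in\M^n$ with $\|\va\|_2^2\le1+\eps$.
\end{proposition}
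\begin{proof}
We give one distribution for each term of $\underline\kappa$ in \eqref{eq:kappa}. For the second term we may assume $s:=\sqrt\eps<1/(2\ee)$. Take $\vb$ from Lemma~\ref{lem:spread}. By \eqref{eq:maj}, $\vb\prec\va$ implies $\|\va-\vb\|_2\le s$, and \eqref{eq:J} gives the bound.

For the first term, let $\omega_k$ be the integral of $\varphi(t-t_k)$ over the points $t$ for which $t_k$ is the nearest of $t_1,\dots,t_{n-1}$. Then
\[
\omega:=\sum_k\omega_k=1+\sum_{k=1}^{n-2}\tanh\frac{t_{k+1}-t_k}4=\Big(\frac12+o(1)\Big)\log n .
\]
By \eqref{eq:profile}, the profile $\vy'$ of $\va$ satisfies $\sum_k\omega_ky'_k\le1+\eps$.

Put $j=\lfloor\omega/(1+\eps)\rfloor$. Draw indices $k_1,\dots,k_j$ independently with probabilities $\omega_k/\omega$. Independently, draw $(\xi_1,\dots,\xi_j)$ uniformly from the simplex $\{\xi_i\ge0,\ \sum_i\xi_i\le1\}$. Let $\vb=\va[\vy]$, where $y_k$ is the largest $\xi_i$ with $k_i=k$, or zero if there is none. By \eqref{eq:profile}, $\|\vb\|_2^2\le\sum_i\xi_i\le1$.

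If $\vb\prec\va$, then $\xi_i\le y'_{k_i}$ for all $i$. The simplex has volume $1/j!$, so
\[
\Pp(\vb\prec\va)\le j!\,\E\prod_iy'_{k_i}\le j!\Big(\frac{1+\eps}\omega\Big)^j\le\frac{j!}{j^j}=n^{-\frac1{2(1+\eps)}+o(1)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every fixed $\eps>0$, the bounds \eqref{eq:main} hold. Moreover, the lower and upper limits of $\log Q(n,\eps)/\log n$ as $n\to\infty$ are both asymptotic to $1/(2\eps)$ as $\eps\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $\eps'>\eps$ and take $\vb$ from Proposition~\ref{prop:source} with $\eps'$. For $\vu\ne\vzero$, put
\[
\vd(\vu)=\frac{n|\vu|^\downarrow}{\|\vu\|_1}-\ve\in\M^n .
\]
Let $f_0(\vu)=1$ if $\|\vd(\vu)\|_2^2\ge1+\eps'$, and $f_0(\vu)=n$ otherwise. Obtain $f_{\vb}$ from $f_0$ by lowering its value to $1$ on
\[
H_{\vb}=\{\vu\ne\vzero:\ \vb\prec\vd(\vu),\ \|\vd(\vu)\|_2^2<1+\eps'\}.
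\]
Both functions vanish at the origin. The set $\{f_{\vb}=1\}$ is closed in $\R^n\setminus\{\vzero\}$. If $\vu\prec\vv$, then $\vd(\vu)\prec\vd(\vv)$, so (A3) follows from \eqref{eq:maj}. Thus $f_{\vb}\in\cF_n$.

Take $\rho=2\sqrt n$. Then $\min F\le F(\ve+\vb)\le\sqrt n+1$. Since $h_2(\vu)=n^2/(n+\|\vd(\vu)\|_2^2)$, inequality \eqref{eq:dist} shows that every $\vu\notin H_{\vb}$ satisfies
\[
F(\vu)\ge\min\Big\{n,\ \sqrt n\,\frac{n(1+\eps')}{n+1+\eps'}\Big\}>(1+\eps)(\sqrt n+1)
\]
for large $n$. Lemma~\ref{lem:hide} now gives $Q(n,\eps)\ge n^{\underline\kappa(\eps')-o(1)}$. Let $\eps'\downarrow\eps$.

For the last statement, use the random vector of Proposition~\ref{prop:large}, with $C=\eps$, in Algorithm~\ref{alg}. For large $n$ the resulting factor $\eps\,\ee^{15\eta}$ is below $1+\eps$. The proof of Theorem~\ref{thm:upper} then bounds the upper limit by $\vartheta(\eps)/(2\eps)$. The lower limit is at least $1/(2(1+\eps))$.
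\end{proof}

\section{Conclusions}\label{sec:concl}

Scale and signed permutation invariance reduce a proximal problem to the sphere, but they leave it exponentially hard. Adding the Robin Hood axiom makes it approximable to any fixed relative accuracy in polynomial time, by one list of directions that serves every sparsity measure. For small $\eps$ the cost is $n^{\Theta(1/\sqrt\eps)}$ evaluations. In particular, no method based on function values is polynomial in both $n$ and $1/\eps$, even for squared ratios of norms.

We have determined the exact constant in the exponent only as $\eps\to\infty$. As $\eps\to0$, our bounds place the coefficient of $1/\sqrt\eps$ between $1/(2\ee)$ and $\sqrt2$, and its value remains open.

\end{document}
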